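# EXACT QUANTILES FOR FUNCTIONAL DATA WITH ANALYTIC COVARIANCE: LOSS OF ANALYTICITY OVER MULTI-DIMENSIONAL DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous confidence regions for a functional mean over $[0,1]^D$ are calibrated by an exact quantile of the maximal deviation of a standardized Gaussian field. This work determines the worst-case regularity of the deviation's distribution function when the covariance function is real analytic. For $D=1$, the distribution function is analytic on $(0,\infty)$, so the quantile is analytic in the confidence level. For every $D$, the $k$-th derivative of the distribution function is at most $k!(C\log k)^k$ on compact subsets of $(0,\infty)$, which implies quasi-analyticity. For $D\ge2$, an example shows that $\log k$ cannot be replaced by any sequence of smaller order, and that the exact quantile can be nowhere analytic. The upper bounds require no nondegeneracy of finite-dimensional distributions. They follow from derivative bounds for maxima of Gaussian polynomial fields that depend only logarithmically on the degree.

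**Key words and phrases:** Exact quantile; Functional data; Gaussian extreme distribution; Quasi-analytic class; Simultaneous confidence region

## 1. Introduction

A simultaneous confidence region (SCR) for the mean of $n$ random functions usually takes the form $\widehat m(\cdot)\pm n^{-1/2}\widehat G(\cdot,\cdot)^{1/2}\widehat Q_{1-\alpha}$, see Degras (2011) and Cao et al. (2012) for curves. Hu and Yang (in press) carried this construction to the domain $[0,1]^D$ and drew attention to the target of $\widehat Q_{1-\alpha}$, the exact quantile of a Gaussian maximal deviation. Their Proposition 1, based on Yang (2025a, b), gives existence and uniqueness of this quantile, because the distribution function is continuous and strictly monotone. The proposition reads the same in every dimension.

There is a sizeable literature on further regularity of Gaussian extreme distributions. Tsirel'son (1976) studied their densities in general. Azaïs and Wschebor (2001) obtained $k$ derivatives for nondegenerate one-parameter processes with $\mathcal C^{2k}$ paths. For nondegenerate smooth fields, Azaïs and Wschebor (2005) obtained one derivative and indicated how to reach a second. Malliavin calculus gives infinite differentiability for particular models, see Florit and Nualart (1995), Lanjri Zadi and Nualart (2003) and Dalang and Pu (2018).

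For finite Gaussian vectors, density bounds are found in Nazarov (2003), Chernozhukov et al. (2015) and Vijaykumar (2026). Higher derivatives are bounded by Zhang (2023) and Fang et al. (2023) when small groups of coordinates are nondegenerate. The author knows of no earlier result, positive or negative, on analyticity for general fields with analytic covariance.

This paper asks how far Proposition 1 of Hu and Yang can be improved under the most favorable smoothness assumption, an analytic covariance function. The answer depends on the dimension. For curves the exact quantile is analytic in $\alpha$. For surfaces and higher-dimensional data it can be nowhere analytic. The distribution function always has derivatives of order at most $k!(C\log k)^k$, and for $D\ge2$ this order is optimal.

Section 2 fixes notation, Section 3 states the results and Section 4 concludes. Complete proofs follow in Sections S1–S3.

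## 2. The exact quantiles

Let $G$ be the covariance function of a functional random variable over $[0,1]^D$. Let $\Xi$ be the centered Gaussian field with continuous paths and covariance $G(x,x')\{G(x,x)G(x',x')\}^{-1/2}$. Denote
$$F(t)=\mathbb P(\|\Xi\|_\infty\le t),\qquad F_+(t)=\mathbb P\Big\{\sup_{x\in[0,1]^D}\Xi(x)\le t\Big\}.$$
The exact quantiles for two-sided and one-sided SCRs solve $F(Q_{1-\alpha})=F_+(Q_{+,1-\alpha})=1-\alpha$. The infimum of $\Xi$ has the law of $-\sup\Xi$ and needs no separate treatment.

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line.

## 3. Main results

### 3.1 Assumptions

**(B1)** $G(x,x)>0$ for all $x\in[0,1]^D$.

**(B2)** $G$ extends to a real analytic function on a neighborhood of $[0,1]^{2D}$.

**Remark 1.** These assumptions hold for squared exponential and rational quadratic kernels. They allow any rank and any linear dependence among the values and derivatives of $\Xi$.

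### 3.2 Upper bounds

The first result concerns polynomial fields with arbitrary covariance.

**Theorem 1.** *Let $X_1,\dots,X_K$ be centered, jointly Gaussian fields on $[0,1]^D$ whose paths are polynomials of degree at most $\ell$ in each variable. Let $\Psi(t)=\mathbb P\{\max_i\max_xX_i(x)\le t\}$. For a constant $C_D$ depending only on $D$,*
$$|\Psi^{(k)}(t)|\le k!\left[\frac{C_D\log\{K(\ell+2)\}}{t}\right]^k,\qquad t>0,\ k\ge1.$$

With $\ell=0$, Theorem 1 covers every centered Gaussian vector. In particular it applies, conditionally on the data, to the grid maximum from which Hu and Yang compute $\widehat Q_{1-\alpha}$, whose covariance matrix may be singular.

**Theorem 2.** *Under Assumptions (B1)–(B2), the following hold for $F$ and for $F_+$.*

*(a) If $D=1$, then $F$ is real analytic on $(0,\infty)$.*

*(b) For any $D$, $F\in\mathcal C^\infty(0,\infty)$. For each compact $J\subset(0,\infty)$ there is $C<\infty$, depending on $G$ and $J$, such that*
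$$\sup_J|F^{(k)}|\le k!\,(C\log k)^k,\qquad k\ge2. \tag{3.1}$$

**Corollary 1.** *Under Assumptions (B1)–(B2), the maps $\alpha\mapsto Q_{1-\alpha}$ on $(0,1)$ and $\alpha\mapsto Q_{+,1-\alpha}$ on $(0,1/2)$ are infinitely differentiable, and they are analytic if $D=1$. If two covariance functions satisfying (B1)–(B2) have the same $Q_{1-\alpha}$ on a set of levels with an accumulation point in $(0,1)$, then they have the same $Q_{1-\alpha}$ at all levels.*

### 3.3 An example over multi-dimensional domain

**Theorem 3.** *Let $D\ge2$ and let $\gamma_k>0$ be any sequence tending to zero. There is a covariance function $G$, with $G(x,x)\equiv1$ and satisfying (B2), such that on every nondegenerate compact interval $J\subset(0,\infty)$,*
$$\sup_J|F^{(k)}|\ge k!\,(\gamma_k\log k)^k\quad\text{for infinitely many }k. \tag{3.2}$$
*The same holds for $F_+$. The functional principal components of $G$ satisfy Assumption (A4) of Hu and Yang for every order of smoothness. If $\gamma_k\log k\to\infty$, then $Q_{1-\alpha}$ is analytic on no subinterval of $(0,1)$, and $Q_{+,1-\alpha}$ on no subinterval of $(0,1/2)$.*

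**Remark 2.** The role of the dimension can be described informally. An analytic perturbation of size $e^{-Ck}$ can carry about $k^D$ independent peaks. The $k$-th derivative of $F$ responds to events of probability $e^{-Ck}$. When $D\ge2$, the distribution function of the highest peak takes such values at height of order $(\log k)^{1/2}$. There its logarithm changes by a constant factor over a relative distance $1/\log k$. When $D=1$, both the height and this distance are of order one.

## 4. Concluding remarks

For analytic covariance functions, the exact quantile is always analytic over an interval but need not be over a square. Over multi-dimensional domain, (3.1) is the best general bound. Since all these fields have metric entropy $\mathcal O\{\log(1/\epsilon)\}$, the distinction is not visible in the order of the entropy.

Theorem 3 concerns a specially constructed covariance. It does not affect the asymptotic coverage of SCRs, and it leaves open whether the quantile is analytic for particular models such as stationary analytic fields. No claim is made at $t=0$.

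## S1. Proof of Theorem 1

In this section constants depend only on $D$. Write $X_i(x)=\langle b_i(x),z\rangle$, with $z\sim N(0,I_d)$, $d\le K(\ell+1)^D$ and polynomial maps $b_i$. Let $P=\{z:\max_{i,x}\langle b_i(x),z\rangle\le1\}$. The formula
$$\Psi(t)=(2\pi)^{-d/2}t^d\int_Pe^{-t^2|z|^2/2}dz$$
extends $\Psi$ holomorphically to $|\arg t|<\pi/4$, and
$$|\Psi(t)|\le\{|t|^2/\operatorname{Re}(t^2)\}^{d/2}\le2^{d/2},\qquad|\arg t|\le\pi/6. \tag{S.1}$$
Cauchy's inequality on the disc of radius $t/2$ about $t>0$ proves the theorem for $k\ge d$. It remains to treat $k<d$.

Put $N=d+1$, $y=(t,z)\in\mathbb R^N$ and
$$\mathcal K=\{y:\ t\ge0,\ t\ge\langle b_i(x),z\rangle\text{ for all }i,x\}.$$
A *section* is a cone $S=\mathcal K\cap V$, where $V$ is a linear subspace in which $S$ has nonempty interior and on which $t\not\equiv0$. On any subspace, let $d\varrho=e^{-|y|^2/2}dy$.

The proof integrates by parts over successively smaller sections. Fang et al. (2023) use the divergence theorem over faces of polytopes in a related way. The Jacobian in the next lemma is the one familiar from tube and Rice formulas, see Adler and Taylor (2007).

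**Lemma S.1.** *Let $S=\mathcal K\cap V$ be a section. There are a set $\mathcal N^*$ of unit vectors with a measure $du$, subspaces $V_u\subset V$, and symmetric matrices $R_u(y)$ of order at most $D$, with the following properties. Each $\langle u,\cdot\rangle$ is nonnegative on $S$. Each $R_u(y)$ is linear in $y\in V_u$ and positive semidefinite on $S_u=\mathcal K\cap V_u$, and $S_u$ has nonempty interior in $V_u$. With $u(y)$ the inner unit normal and $d\mathcal H$ the surface measure, for Borel $g\ge0$,*
$$\int_{\partial S}g\{u(y),y\}\,d\mathcal H=\int_{\mathcal N^*}\int_{S_u}g(u,y)\det R_u(y)\,dy\,du, \tag{S.2}$$
$$\int_{\mathcal N^*}\int_{V_u}g(y)|\det R_u(y)|\,dy\,du\le2\int_{\{\Pi=0\}}g\,d\mathcal H, \tag{S.3}$$
*where $\Pi$ is a nonzero polynomial on $V$ of degree at most $\Delta=\{K(\ell+2)\}^C$.*

*Proof.* Write $S=\{y\in V:\langle v_i(x),y\rangle\ge0\text{ for all }i,x\}$, with $K+1$ polynomial maps $v_i$ into $V$.

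The projection step of cylindrical algebraic decomposition eliminates one variable from $s$ polynomials of degree at most $r$. It produces $\mathcal O(s^2r^3)$ polynomials of degree $\mathcal O(r^2)$, whatever the number of remaining variables. Over a connected semialgebraic set on which these have constant signs, the cylinder splits into graphs and bands on which the original polynomials have constant signs (Basu et al., 2006, Sections 5.1 and 11.1).

Apply this step $D$ times to eliminate $x$ from the polynomials $\langle v_i(x),y\rangle$, $x_j$ and $1-x_j$. Let $\Pi$ be the product of the nonzero polynomials obtained. Then $\deg\Pi\le\Delta$, and membership in $S$ is locally constant on $\{\Pi\ne0\}$. Hence $\Pi$ vanishes on $\partial S$.

Let $\mathcal N$ be the closure of $\{v_i(x)/|v_i(x)|:v_i(x)\neq0\}$. Every $y\in\partial S$ has an inner normal in $\mathcal N$: approach $y$ from outside $S$ and take a limit of violated constraints. The set $\mathcal N$ is semialgebraic of dimension at most $D$, so it is a finite disjoint union of smooth semialgebraic manifolds $\mathcal M$. Let $du$ be the sum of their volume measures.

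For $u\in\mathcal M$, let $V_u$ be the orthogonal complement in $V$ of $u$ and $T_u\mathcal M$. Let $R_u(y)$ be the Hessian at $u$ of $\langle\cdot,y\rangle$ on $\mathcal M$, an empty determinant being $1$. If $y\in S$ and $\langle u,y\rangle=0$, this function has a minimum at $u$. Thus $y\in V_u$ and $R_u(y)$ is positive semidefinite.

Take coordinates $\theta$ on $\mathcal M$ that are orthonormal at $u$. Differentiating $\langle u,y\rangle=\langle\partial_iu,y\rangle=0$ gives
$$\langle u,dy\rangle=0,\qquad\langle\partial_iu,dy\rangle=-\sum_jR_u(y)_{ij}\,d\theta_j.$$
So the map $(u,y)\mapsto y$, $y\in V_u$, has Jacobian $|\det R_u(y)|$. Almost every point of $\partial S$ has a unique normal, and the area formula gives (S.2) with $\mathcal N$ in place of $\mathcal N^*$.

Only those $u$ for which $S_u$ has nonempty interior in $V_u$ contribute. They form a semialgebraic set. After removal of a null set, this is a set $\mathcal N^*$ that is open in each $\mathcal M$.

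For $u\in\mathcal N^*$, $\Pi$ vanishes on $S_u$ and hence on $V_u$. Where $\det R_u(y)\ne0$, the local image of the above map is therefore a hypersurface in $\{\Pi=0\}$ with normal $u$. Near $\mathcal H$-almost all of its points, $\{\Pi=0\}$ is a smooth hypersurface and has two unit normals. The area formula now gives (S.3). $\square$

**Lemma S.2.** *In the setting of Lemma S.1, for a polynomial $q$ of degree at most $r$ and a unit vector $e\in V$,*
$$\int_V\big(|\langle e,y\rangle q|+|\partial_eq|\big)d\varrho+\int_{\mathcal N^*}\int_{V_u}|q\det R_u|\,d\varrho\,du\le CN\Delta(r+1)^2\int_V|q|\,d\varrho .$$

*Proof.* In one variable $s$,  $f=qe^{-s^2/2}$ is a combination of $r+1$ orthonormal Hermite functions, each bounded by $1$. Therefore
$$\|f\|_\infty\le(r+1)\|f\|_1,\quad\|f\|_2^2\le(r+1)\|f\|_1^2,\quad\|sf\|_2^2+\|f'\|_2^2\le(2r+1)\|f\|_2^2.$$
Applying $\|g\|_1^2\le\pi(\|g\|_2^2+\|sg\|_2^2)$ to $g=sf$ and $g=f'$ gives $\|sf\|_1+\|f'\|_1\le C(r+1)^2\|f\|_1$. Fubini's theorem then bounds the first integral.

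For the second, use (S.3) and $\sum_i|u_i|\ge1$, where $u_i$ are the coordinates of the unit normal of $\{\Pi=0\}$. Project the $i$-th term along the $i$-th axis. Almost every line parallel to that axis meets $\{\Pi=0\}$ at most $\Delta$ times, and the bound on $\|f\|_\infty$ applies on each line. $\square$

*Proof of Theorem 1.* Call a polynomial *positive on $S$* if it and all its iterated derivatives in directions belonging to $S$ are nonnegative on $S$. This property is preserved by products, by differentiation in a direction of $S$, and by restriction to $S_u$. Also, $\det R_u$ is positive on $S_u$, because mixed discriminants of positive semidefinite matrices are nonnegative.

For a section $S$, let $a=a_S$ be the point of $S\cap\{t=1\}$ nearest to the origin, and put $w=\langle a,y\rangle/|a|$. By convexity,
$$0\le t|a|\le w\quad\text{on }S. \tag{S.4}$$
If $S_u$ is a section, then $|a_{S_u}|\ge|a|$. For smooth $\chi$ that is compactly supported or polynomial, the divergence theorem and (S.2) give
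$$\int_S\chi'(t)q\,d\varrho=\int_S\chi(t)\langle a,y\rangle q\,d\varrho-\int_S\chi(t)\partial_aq\,d\varrho-\int_{\mathcal N^*}\langle u,a\rangle\int_{S_u}\chi(t)q\det R_u\,d\varrho\,du. \tag{S.5}$$
If $q$ is positive on $S$ and $\chi(t)=t^{j+1}$, all four integrals are nonnegative. In that case the three integrals on the right sum to at most twice the first, and so to at most $2\int_St^jw^2q\,d\varrho$ by (S.4).

Fix $1\le k\le N$ and $\psi\in\mathcal C_c^\infty(0,\infty)$ with $|\psi(t)|\le t^k$. Let $\Gamma\ge1$ be the constant of Lemma S.2 for $r=kD$.

Gaussian hypercontractivity, $\|q\|_4\le3^{r/2}\|q\|_2$ (Janson, 1997, Chapter 5), implies $\|q\|_2\le3^r\|q\|_1$. Under normalized $\varrho$ on $V$, $w$ is standard normal. Thus, for $j<k$, $\deg q\le kD$ and $\Lambda\ge2$, Hölder's inequality gives
$$\int_V|w|^{j+2}1_{\{w^2>\Lambda\}}|q|\,d\varrho\le3^{kD}(4k+4)^{(k+1)/2}e^{-\Lambda/8}\int_V|q|\,d\varrho\le\Gamma^{-k}\int_V|q|\,d\varrho. \tag{S.6}$$
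The last step holds for $\Lambda=Ck\log\{K(\ell+2)\}$ with $C$ large, and this value is now fixed.

The main claim is that, for $1\le j\le k$, every section $S$, and every $q$ positive on $S$ with $\deg q\le jD$,
$$\Big|\int_S\psi^{(k-j)}(t)q\,d\varrho\Big|\le(2\Lambda)^{k-j}\Big\{\int_St^jq\,d\varrho+(\Gamma|a|)^{-j}\int_V|q|\,d\varrho\Big\}. \tag{S.7}$$
For $j=k$ this is immediate.

Suppose it holds for $j+1$, where $0\le j<k$. Use (S.5) with $\chi=\psi^{(k-j-1)}$ and apply the claim to each term on the right. Terms with $t\equiv0$ on $V_u$ vanish. The first parts of the resulting bounds are summed by the observation after (S.5). The second parts are summed by Lemma S.2, using $|a_{S_u}|\ge|a|$ and $0\le\langle u,a\rangle\le|a|$. This yields
$$\Big|\int_S\psi^{(k-j)}(t)q\,d\varrho\Big|\le(2\Lambda)^{k-j-1}\Big\{2\int_St^jw^2q\,d\varrho+(\Gamma|a|)^{-j}\int_V|q|\,d\varrho\Big\}. \tag{S.8}$$
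By (S.4) and (S.6),
$$\int_St^jw^2q\,d\varrho\le\Lambda\int_St^jq\,d\varrho+(\Gamma|a|)^{-j}\int_V|q|\,d\varrho.$$
Since $3\le2\Lambda$, (S.7) follows.

Finally take $j=0$, $S=\mathcal K$ and $q=1$ in (S.8), so that $a=(1,0)$ and $w=t$. With $f=\varphi\Psi$,
$$\Big|\int_0^\infty\psi^{(k)}f\,dt\Big|\le3(2\Lambda)^{k-1},\qquad\text{hence}\qquad\int_0^\infty t^k|f^{(k)}|\,dt\le3(2\Lambda)^{k-1}.$$
All derivatives of $f$ vanish at infinity by (S.1). Therefore $|f^{(k-1)}(1)|\le3(2\Lambda)^{k-1}$ for $k\le N$.

Since $1/\varphi$ is entire, Leibniz's rule gives the asserted bound on $\Psi^{(k)}(1)$ for $k\le d$. Applying this to the fields $X_i/t$ gives it at every $t>0$. $\square$

## S2. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The argument is the same for $F$ and $F_+$.

Expand $\Xi$ in tensor product Chebyshev polynomials. The variance of each coefficient is a Chebyshev coefficient of the analytic covariance of $\Xi$, so these variances decay geometrically. The truncation $\Xi_\ell$ at degree $\ell$ in each variable thus satisfies $\mathbb E\|\Xi-\Xi_\ell\|_\infty\le Ce^{-c\ell}$.

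Let $F_\ell$ be the distribution function corresponding to $\Xi_\ell$. For $0<\theta\le1/2$, Markov's inequality and Theorem 1 with $k=1$ give
$$|F(t)-F_\ell(t)|\le Ce^{-c\ell}/(\theta t)+C\theta\log(\ell+2).$$
Taking $\theta=e^{-c\ell/2}/2$, one obtains
$$\sup_{t>0}\frac t{1+t}|F(t)-F_\ell(t)|\le Ce^{-c\ell}. \tag{S.9}$$

(a) For $D=1$, $\Xi_\ell$ has rank at most $\ell+1$. By (S.1), the function $g_\ell(t)=t(1+t)^{-1}(F_{\ell+1}-F_\ell)(t)$ is bounded by $C2^{\ell/2}$ on $|\arg t|\le\pi/6$. By (S.9), it is bounded by $Ce^{-c\ell}$ on $(0,\infty)$. The three lines theorem in the variable $\log t$ gives
$$|g_\ell(t)|\le Ce^{-c(1-\theta)\ell}2^{\theta\ell/2},\qquad|\arg t|\le\theta\pi/6.$$
For small $\theta$ this is summable in $\ell$. Hence $F$ extends holomorphically to a sector.

(b) By Theorem 1 and Taylor's formula, $|F_{2^j}|\le2$ on $|\arg t|\le c/j$ for $j\ge1$. By (S.9) and the three lines theorem, $t(1+t)^{-1}(F_{2^{j+1}}-F_{2^j})(t)$ is bounded by $C\exp(-c2^j)$ on a sector of the same form. Cauchy's inequality gives
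$$\sup_J\big|F^{(k)}_{2^{j+1}}-F^{(k)}_{2^j}\big|\le C\,k!\,(Cj)^k\exp(-c2^j).$$
These bounds are summable in $j$, so $F$ is smooth.

Let $k\ge2$ and $j_0=\log_2k$. For $j\le j_0$ one has $j^k\le j_0^k$. For $j=j_0+s$ with $s>0$,
$$j^k\exp(-c2^{j-1})\le j_0^k\exp\{k(s-c2^{s-1})\}\le(Cj_0)^k.$$
Summation over $j$ proves (3.1). $\square$

*Proof of Corollary 1.* By Prékopa's (1973) theorem, the distribution function of the maximum of a Gaussian vector is log-concave, and so are the limits $F$ and $F_+$. Both are less than $1$ and tend to $1$. Their derivatives on $(0,\infty)$ are therefore positive wherever the functions are positive. As $F(0)=0$ and $F_+(0)\le1/2$, the inverse function theorem proves the first assertion.

For the second, the difference of the two distribution functions has zeros accumulating at a point of $(0,\infty)$. By Rolle's theorem, all its derivatives vanish there. Since $\sum_k(k\log k)^{-1}=\infty$, the Denjoy–Carleman theorem (Rudin, 1987, Chapter 19) says that a function satisfying (3.1) with this property vanishes identically. $\square$

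## S3. Proof of Theorem 3

It suffices to take $D=2$, since the field may be constant in any further coordinates. Let $I=[0,1]^2$ and $O=[0,1/2]^2$. Write $\|p\|$ and $\operatorname{osc}p$ for the sup norm and the oscillation over $I$.

Let $\mathcal A$ be the Banach algebra of bounded holomorphic functions on $\{|x_1|<2,|x_2|<2\}\subset\mathbb C^2$ that are real on $I$. Squared distances are extended to $\mathbb C^2$ as polynomials.

Consider fields $\langle v(\cdot),\boldsymbol Z\rangle$, where $\boldsymbol Z$ is standard normal, $v$ has finitely many components in $\mathcal A$, and $|v|\equiv1$ on $I$. Let $H$ be the span of the components. Such a field is *admissible* if $H$ strictly contains the constants and there are interior points $x',x''$ of $I\setminus O$ such that

(i) $\{p(x')+p(x'')\}/2>\min_Op$ for every nonconstant $p\in H$;

(ii) $|p(x')-p(x'')|<2\|p\|$ for every nonzero $p\in H$.

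An example is $v=2^{-1/2}(1,\cos4\pi x_1,\sin4\pi x_1)$, with $x'=(5/8,1/2)$ and $x''=(3/4,1/2)$.

Condition (i) says that a path can attain its maximum at both $x'$ and $x''$ only if it is constant. Near this event, a very small perturbation controls the whole path. The construction exposes the event by changing the correlation between neighborhoods of the two points.

**Lemma S.3.** *Let $\Xi_0$ be admissible and $t_0>0$. There are $c,C>0$ and, for all large $k$, admissible fields $\Xi_k$, jointly Gaussian with $\Xi_0$, and distinct points $t_1,\dots,t_k\in[t_0-C/\log k,t_0)$, such that $\mathbb E\|\Xi_k-\Xi_0\|_{\mathcal A}\to0$ and*
$$|F_k[t_0,\dots,t_k]|>(c\log k)^k.$$
*Here brackets denote the divided difference, and $F_k$ is the distribution function of $\|\Xi_k\|$. The lemma also holds with $\sup\Xi_k$ in place of $\|\Xi_k\|$.*

*Proof.* The two-sided case is written out. For the one-sided case, delete all indices with negative sign in Steps 3–5.

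**Step 1. Consequences of admissibility.** Applying (i) to $p=-\langle v(x'),v(\cdot)\rangle$ shows that $v(x')\ne v(x'')$. As $H$ is finite-dimensional, (i) and (ii) persist for nearby pairs. Reserve such a pair $y',y''\notin\{x',x''\}$ for Step 7.

By (i) and the separation theorem, and by (ii) and the Hahn–Banach theorem, there are finite representations
$$\frac{v(y')+v(y'')}2=\sum_ic_iv(z_i),\qquad v(y')-v(y'')=\sum_jd_jv(\tilde z_j), \tag{S.10}$$
with distinct $z_i\in O$, $c_i>0$, $\sum c_i=1$ and $\sum|d_j|<2$. The $\tilde z_j$ can be taken from any sufficiently fine finite subset of $I$, and are chosen different from $x',x'',y',y''$ and the $z_i$. Since $1\in H$, $\sum d_j=0$. Let $\mathcal Z$ consist of $y',y''$, the $z_i$ and the $\tilde z_j$.

Choose an orthonormal basis of the Cameron–Martin space $H$ whose first element is a constant $\eta\in(0,1)$. Then $\Xi_0=\eta Z+Y$, where $Y=\sum_{i\ge1}Z_i\psi_i$ has variance $1-\eta^2$, and one may assume $\psi_1(x')\ne\psi_1(x'')$.

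Let $B',B''\subset I$ be disjoint closed balls of small radius $\rho_0$ about $x',x''$, disjoint from $O\cup\mathcal Z$. Let $B_0',B_0''$ be the concentric balls of half the radius.

By compactness, the gap in (i) is at least $c\operatorname{osc}p$, while $p$ has Lipschitz constant at most $C\operatorname{osc}p$. So for small $\rho_0$ there is a finite family of nondegenerate closed squares in $O\setminus\mathcal Z$ with the following property. For $p\in H$, $x\in B'$ and $x^*\in B''$, some square $\square$ of the family satisfies
$$\max_\square p\le\max\{p(x),p(x^*)\}-c\operatorname{osc}p. \tag{S.11}$$
Likewise, (ii) gives
$$|p(x)-p(x^*)|\le(2-c)\|p\|. \tag{S.12}$$

**Step 2. The perturbation.** A large constant $L$ is chosen in Step 6. Until then $c,C$ do not depend on $k$ or $L$, and $k$ is large given $L$.

Fix a polynomial $f$ that is positive on $B'\cup B''$ and negative on $O$. Define
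$$w=\prod_{z\in\mathcal Z}\big(1-e^{-k|x-z|^2}\big),\qquad b=1-w\,\Phi(k^{1/2}f)\Big(1-\frac{|x-x'|^2|x-x''|^2}{4k^5}\Big),$$
$$g'=w\,\Phi\{(Lk)^{1/2}(\rho_0^2/2-|x-x'|^2)\},$$
and define $g''$ in the same way from $x''$. On $I$ these functions take values in $[0,1]$, and they have the following properties.

- On $\mathcal Z$, $w=g'=g''=0$ and $b=1$.
- On the balls and the squares, $w\ge1-e^{-ck}$.
- On $O$, $b\ge1/2$, and outside $B_0'\cup B_0''$, $b\ge ck^{-5}$.
- On $B'\cup B''$, $b\le2k^{-5}$, and at $x',x''$, $b\le e^{-ck}$.
- On $B_0'$, $g'\ge1/2$, and outside $B'$, $g'\le e^{-cLk}$. The same holds for $g''$ with $B_0'',B''$.

The $\mathcal A$-norms of $w,b$ are at most $e^{Ck}$, and those of $g',g''$ at most $e^{CLk}$.

With the Fejér kernel $\Omega(s)=\sin^2(\pi ks)/\{k^2\sin^2(\pi s)\}$ and new independent standard normal variables $W_{ij}$, let
$$U(x)=\sum_{i,j=1}^kW_{ij}\,\Omega(x_1-i/k)\,\Omega(x_2-j/k).$$
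The weights are nonnegative, sum to one and have $\mathcal A$-norm at most $e^{Ck}$. At the *nodes*, $U(i/k,j/k)=W_{ij}$, so $\|U\|=\max|W_{ij}|$.

Define $u_k$ by $1-\Phi(u_k)=1/k$, so that $u_k^2\sim2\log k$. Put
$$\kappa=\frac{u_k}{t_0-1/k},\quad\beta=\eta^{-2}-1,\quad\epsilon=e^{-C_0k},\quad\sigma=\epsilon^2e^{-C_0Lk},\quad\rho=1-\epsilon(1-b),\quad r=\rho\psi_1,$$
where $C_0$ is large compared with the constants in the norm bounds above.

For $\tau\in[0,1]$, take three new independent pairs $(N_i,N_i')$ of standard normal variables with correlation $\tau$, and let
$$P^\tau=g'(N_0+N_1r+N_2r^2)+g''(N_0'r^2-2N_1'r+N_2').$$
Then
$$\partial_\tau\operatorname{Cov}\{P^\tau(x),P^\tau(x^*)\}=\{r(x)-r(x^*)\}^2\{g'(x)g''(x^*)+g''(x)g'(x^*)\}. \tag{S.13}$$
In particular, the variance of $P^\tau$ does not depend on $\tau$. Finally define
$$\Xi^\tau=\phi_0Z+\rho Y+\epsilon\beta\,bwU/\kappa+\sigma P^\tau,$$
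where $\phi_0>0$ is the function that makes the variance equal to one.

Since $\phi_0^2\to\eta^2$ in $\mathcal A$, one has $\phi_0\in\mathcal A$ and $\mathbb E\|\Xi^\tau-\Xi_0\|_{\mathcal A}\to0$ uniformly in $\tau$. On $\mathcal Z$, $\Xi^\tau=\Xi_0$. On $I$,
$$\phi_0=\eta\{1+\epsilon\beta(1-b)+\mathcal O(\epsilon^2)\}.$$
The aim is to estimate $T(t)=\mathbb P(\|\Xi^1\|\le t)-\mathbb P(\|\Xi^0\|\le t)$ for $t\in[t_0/2,t_0]$.

**Step 3. Plackett's identity.** Let $\mathcal G\subset I$ be a finite set containing the nodes and $x',x''$. Index a nondegenerate Gaussian vector by $\mathcal G\times\{+,-\}$:
$$X_{(x,\pm)}=\pm\Xi^\tau(x)+\nu\xi_{(x,\pm)},$$
where the $\xi$'s are new independent standard normal variables. All bounds below hold uniformly in $\tau$ and $\mathcal G$ once $\nu>0$ is small enough.

Let $\Sigma$ be the covariance matrix of $X$ and $\Psi_\tau(t)=\mathbb P(\max X\le t)$. For $i\ne j$, let $m_{ij}\ge0$ be the mixed second derivative of the joint distribution function at $(t,\dots,t)$. The identity of Plackett (1954), and its version for a rescaling of $\Sigma$, give
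$$\partial_\tau\Psi_\tau=\tfrac12\sum_{i\ne j}(\partial_\tau\Sigma_{ij})m_{ij},\qquad\sum_{i\ne j}(1+\nu^2-\Sigma_{ij})m_{ij}=(1+\nu^2)\Psi_\tau''+t\Psi_\tau'. \tag{S.14}$$

The second expression is at most $C$. Indeed, $\Psi_\tau$ is log-concave, and $\Psi_\tau(t_0/4)\ge c$ because $\Xi^\tau$ is close to $\Xi_0$. Hence $\Psi_\tau'/\Psi_\tau\le C$ and $\Psi_\tau''\le(\Psi_\tau')^2/\Psi_\tau\le C$.

For distinct indices $i,j$ located at $x,x^*$, one has $\{r(x)-r(x^*)\}^2\le C(1-\Sigma_{ij})$. For equal signs this holds because $r$ is the coefficient of $Z_1$. For opposite signs it holds because $\phi_0\ge\eta/2$. By (S.13)–(S.14), the pairs not located in $B'\times B''$ or $B''\times B'$ therefore contribute at most
$$C\sigma^2e^{-cLk} \tag{S.15}$$
to $|\partial_\tau\Psi_\tau|$.

For the remaining pairs, note that disjoint index sets $A',A''$ satisfy
$$m(A',A''):=\sum_{i\in A',j\in A''}m_{ij}=\lim_{\delta\downarrow0}\delta^{-2}\mathbb P(E_\delta),$$
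where $E_\delta$ is the event that $\max X\le t$ and that both $\max_{A'}X$ and $\max_{A''}X$ exceed $t-\delta$. By symmetry, it suffices to consider $A'\subset B'\times\{+\}$, with $A''\subset B''\times\{+\}$ or $A''\subset B''\times\{-\}$.

Condition on all variables except $(Z,Z_1)$. Let $\zeta\in\mathbb R^2$ be the values of $\phi_0Z+rZ_1$ at $x',x''$. The linear map $(Z,Z_1)\mapsto\zeta$ converges to an invertible map as $k\to\infty$. For small $\rho_0$, the map
$$\zeta\mapsto\big(\max_{A'}X,\ \pm\max_{A''}X\big), \tag{S.16}$$
with the sign of $A''$, differs from the identity by a $\tfrac12$-Lipschitz map in the maximum norm. It is thus a bi-Lipschitz bijection with fixed constants. In particular, the conditional probability of $E_\delta$ is at most $C\delta^2$.

Let $\mathcal E$ be the event that $\|U\|\le k^2$, $\|P^\tau\|\le k^2$ and $\nu\max|\xi|\le\sigma$. It does not involve $(Z,Z_1)$, and $\mathbb P(\mathcal E^c)\le e^{-k^2}$.

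Define $p\in H$ by $t-\Xi_0=\epsilon\beta(p+t)$. Then $\|Y\|+|\eta Z-t|\le C\epsilon(1+\|p\|)$. Substituting the expansion of $\phi_0$ gives, on $\mathcal E$,
$$\frac{t-X_{(x,+)}}{\epsilon\beta}=p(x)+b(x)\Big\{t-\frac{w(x)U(x)}\kappa\Big\}+\mathcal O\{k^2\epsilon(1+\|p\|)\}. \tag{S.17}$$

**Step 4. Upper bounds.** Suppose first that the signs are opposite. On $\mathcal E$, $\|\Xi^\tau-\Xi_0\|\le Ck^2\epsilon(1+\|\Xi_0\|)$. The nodes have mesh $1/k$, so on $E_\delta\cap\mathcal E$ one has $\|\Xi_0\|\le t+o(1)$. For small $\delta$, one also has $\Xi_0(x)-\Xi_0(x^*)\ge2t-o(1)$ for some $x\in B'$, $x^*\in B''$. This contradicts (S.12). Hence $E_\delta\subset\mathcal E^c$ and
$$m(A',A'')\le Ce^{-k^2}\qquad\text{for opposite signs}. \tag{S.18}$$

Suppose next that both signs are positive, and work on $E_\delta\cap\mathcal E$ with $\delta$ small. At the two maximizing points $x,x^*$, (S.17) and $b\le2k^{-5}$ give
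$$|p(x)|+|p(x^*)|\le Ck^{-3}(1+\|p\|).$$
It follows that $1+\|p\|\le2(1+\operatorname{osc}p)$. By (S.11), on some square of the family the sum of $p$ and the remainder in (S.17) is at most
$$Ck^{-3}(1+\operatorname{osc}p)-c\operatorname{osc}p\le Ck^{-3}.$$
The left side of (S.17) is nonnegative. So every node in that square has $W_{ij}\le\kappa(t+1/k)$.

Put $h=2Lt_0/u_k^2$. If $t\le t_0-h$, then $\kappa(t+1/k)\le u_k-L/u_k$, and $1-\Phi(u_k-L/u_k)\ge e^{L/2}/k$. Each square contains at least $ck^2$ nodes. The probability that some square has the above property is therefore at most $C\exp(-ce^{L/2}k)$. This property does not involve $(Z,Z_1)$, so
$$m(A',A'')\le Ce^{-cLk},\qquad t_0-2h\le t\le t_0-h. \tag{S.19}$$

**Step 5. A lower bound.** Let $t=t_0$, and let $A',A''$ consist of all positive indices located in $B_0',B_0''$. Condition on values of the other variables for which $\mathcal E$ holds, $\|U\|\le u_k$ and $\|Y-Z_1\psi_1\|\le\epsilon k^{-7}$. This has probability at least
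$$c(1-2/k)^{k^2}(\epsilon k^{-7})^{\dim H}\ge e^{-Ck}.$$
Here $t_0-wU/\kappa\ge1/k$ throughout $I$.

At the point $(Z,Z_1)=\big(t_0(1-\epsilon\beta)/\eta,\,0\big)$ one has $\|p\|\le Ck^{-7}$. Since $b\le e^{-ck}$ at $x',x''$, (S.17) shows that both maxima in (S.16) are then within $C\epsilon k^{-7}$ of $t_0$. For small $\delta$, the set of $(Z,Z_1)$ for which both maxima lie in $(t_0-\delta,t_0]$ is therefore within $C\epsilon k^{-7}$ of that point. It has area at least $c\delta^2$, and the normal density is bounded below on it.

On this set $\|p\|\le Ck^{-7}$, while the second term of (S.17) is at least $ck^{-6}$ outside $B_0'\cup B_0''$. All other positive indices thus satisfy $X\le t_0$. The negative indices do too, since $\Xi^\tau=t_0+o(1)$. So $E_\delta$ occurs, and
$$m(A',A'')\ge e^{-C_1k} \tag{S.20}$$
with $C_1$ independent of $L$.

**Step 6. The divided difference.** The kernel (S.13) is nonnegative and bounded, and it is at least $c$ on $B_0'\times B_0''$. Insert (S.15) and (S.18)–(S.20) in (S.14) and integrate over $\tau$. Then let $\nu\downarrow0$, and let $\mathcal G$ increase to a dense set. The result is
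$$T(t_0)\ge\sigma^2\big(ce^{-C_1k}-Ce^{-cLk}\big),\qquad\sup_{[t_0-2h,\,t_0-h]}|T|\le C\sigma^2e^{-cLk}.$$
Fix $L$ with $cL\ge C_1+3$, and let $t_i=t_0-h-ih/k$ for $1\le i\le k$. For large $k$, $|T(t_i)|\le11^{-k}T(t_0)$.

In $T[t_0,\dots,t_k]$, the coefficient of $T(t_0)$ is at least $(2h)^{-k}$. The absolute values of the other coefficients sum to at most
$$\sum_{i=1}^k\frac{k^{k-1}}{h^k(i-1)!(k-i)!}\le\frac{(2e)^k}{2h^k}.$$
Since $4e<11$, $h\le C/\log k$ and $T(t_0)\ge e^{-Ck}$,
$$T[t_0,\dots,t_k]\ge\tfrac12T(t_0)(2h)^{-k}>2(c\log k)^k.$$
So one of $\Xi^0,\Xi^1$ satisfies the required strict inequality.

**Step 7. Restoring admissibility.** Let $v$ now be the coefficient vector of that field with respect to independent standard normal variables. The field equals $\Xi_0$ on $\mathcal Z$, so (S.10) still holds.

Choose polynomials $e_i$ equal to $1$ at $z_i$ and to $0$ on the rest of $\mathcal Z$. For small vectors $s_i$, let $\tilde v$ be $v+\sum_ie_is_i$ normalized to unit length. Its components belong to $\mathcal A$. Consider the equation
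$$(1-\theta)\sum_ic_i\tilde v(z_i)+4\theta\int_O\tilde v(x)\,dx=\frac{v(y')+v(y'')}2. \tag{S.21}$$
It holds at $\theta=0$, $s=0$. The derivative there with respect to $s$ is the sum of the projections of $c_is_i$ onto $v(z_i)^\perp$.

The $v(z_i)$ are not all equal, since their weighted mean has norm less than one. No two are antipodal, since they share the coordinate $\eta$. The derivative is therefore onto, and (S.21) has solutions $s\to0$ as $\theta\downarrow0$.

The field with coefficient vector $\big((1-\theta^2)^{1/2}\tilde v,\theta\big)$ is admissible with the pair $y',y''$. Condition (i) follows from (S.21), because a nonconstant analytic function is nonconstant on $O$. Condition (ii) follows from the second identity in (S.10), which holds for $\tilde v$ and for constants.

As $\theta\downarrow0$, this field converges in $\mathcal A$ to the one chosen in Step 6, whose distribution function is continuous on $(0,\infty)$. The strict inequality persists for small $\theta$. $\square$

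*Proof of Theorem 3.* List the pairs consisting of a compact interval in $(0,\infty)$ with distinct rational endpoints and a choice of $F$ or $F_+$, with each pair occurring infinitely often. Start from any admissible field.

At stage $j$, apply Lemma S.3 to the current field and the $j$-th pair, with $t_0$ the midpoint of the interval. Take $k\ge j$ so large that the following hold.

- The points $t_i$ lie in the interval.
- $\gamma_k$ is less than the constant $c$ of the lemma.
- The change in the field has expected $\mathcal A$-norm at most $2^{-j}$.
- The finitely many strict inequalities obtained at earlier stages remain true.

The last requirement can be met because the current distribution functions are continuous on $(0,\infty)$.

The fields converge in $\mathcal A$ to a centered Gaussian field $\Xi$ with unit variance. Its covariance $G$ satisfies (B2), since $\mathbb E\|\Xi\|_{\mathcal A}^2<\infty$. By Theorem 2, its distribution functions are smooth on $(0,\infty)$. Each inequality $|F[t_0,\dots,t_k]|\ge(\gamma_k\log k)^k$ passes to the limit, as do those for $F_+$. The mean value theorem for divided differences gives (3.2).

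If $\gamma_k\log k\to\infty$, then (3.2) violates Cauchy's estimates on every interval, so $F$ and $F_+$ are nowhere analytic on $(0,\infty)$. The quantile maps have nonzero derivative by the proof of Corollary 1. Their analyticity on an interval would therefore imply that of $F$ or $F_+$, which is impossible.

It remains to verify (A4), which asks for bounds on $G(x,x)$ and summable Hölder norms of the rescaled eigenfunctions $\phi_j$. Truncating the Taylor series of $\Xi$ at degree $\ell$ in each variable has rank at most $(\ell+1)^2$ and geometrically small error. Thus the eigenvalues satisfy $\lambda_j=\|\phi_j\|_2^2\le C\exp(-cj^{1/2})$.

Also $\phi_j=\mathbb E(\xi_j\Xi)$, where $\xi_j$ is the $j$-th standardized score, so the $\phi_j$ are bounded in $\mathcal A$. Interpolation between $\mathcal L^2$ and a Sobolev space of high order gives $\|\phi_j\|_{\mathcal C^q}\le C_q\lambda_j^{1/4}$ for every $q$, which is summable. $\square$

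## References

Adler, R. J., and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

Azaïs, J.-M., and Wschebor, M. (2001). On the regularity of the distribution of the maximum of one-parameter Gaussian processes. *Probab. Theory Relat. Fields* **119** 70–98.

Azaïs, J.-M., and Wschebor, M. (2005). On the distribution of the maximum of a Gaussian field with $d$ parameters. *Ann. Appl. Probab.* **15** 254–278.

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edn. Springer, Berlin.

Cao, G., Yang, L., and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. *J. Nonparametr. Stat.* **24** 359–377.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields* **162** 47–70.

Dalang, R. C., and Pu, F. (2018). On the density of the supremum of the solution to the linear stochastic heat equation. arXiv:1812.05310.

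Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica* **21** 1735–1765.

Fang, X., Koike, Y., Liu, S.-H., and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Florit, C., and Nualart, D. (1995). A local criterion for smoothness of densities and application to the supremum of the Brownian sheet. *Statist. Probab. Lett.* **22** 25–31.

Hu, Q., and Yang, L. (in press). Statistical inference for functional data over multi-dimensional domain. *Statist. Sinica*, doi:10.5705/ss.202024.0344.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lanjri Zadi, N., and Nualart, D. (2003). Smoothness of the law of the supremum of the fractional Brownian motion. *Electron. Commun. Probab.* **8** 102–111.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 169–187. Springer, Berlin.

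Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41** 351–360.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd edn. McGraw-Hill, New York.

Tsirel'son, V. S. (1976). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* **20** 847–856.

Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

Yang, L. (2025a). Strict monotonicity of stochastic process extreme distributions. *Statist. Probab. Lett.* **217** 110292.

Yang, L. (2025b). Continuity of Gaussian extreme distributions. *Statist. Probab. Lett.* **215** 110274.

Zhang, C.-H. (2023). Second- and higher-order Gaussian anticoncentration inequalities and error bounds in Slepian's comparison theorem. In *Proceedings of the International Congress of Mathematicians 2022*. EMS Press.
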